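# The Exact Exponent of Distribution-based Search with Bounded Memory and Black-Box Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an $n$-bit program drawn from an autoregressive model that is accessible only through next-token queries. The benchmark is the expected number of guesses of SQRT Sampling, the optimal memoryless algorithm for a known distribution. Consider algorithms that keep $S=\sigma n+o(n)\le n$ bits from one guess to the next and make at most $q=2^{\beta n+o(n)}\ge 2n$ queries per guess. We prove that their best worst-case ratio to the benchmark is $2^{En+o(n)}$, where
$$E=\sup_{t\in\{0,1,2,\dots\}}\left(\frac{2^t-1}{2^{t+1}-1}\,(1-\sigma)-t\beta\right).$$
This function has infinitely many linear pieces, and it vanishes exactly when $\sigma+3\beta\ge1$. In particular, every memoryless algorithm with polynomially many queries per guess loses a factor $2^{n/2-O(\log^2 n)}$ on some model, so sampling at temperature two already has the optimal exponent. The lower bound uses chains of hidden keys of doubling lengths. The matching upper bound uses a stratified particle filter.

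## 1 Introduction

A neural program synthesizer has two parts: a model that assigns probabilities to programs, and an algorithm that decides which programs to try. Fijalkow et al. (2022) proposed to judge the second part by its *loss*, the expected number of tries needed to find a program drawn from the model $\mathcal D$. They gave two algorithms for probabilistic context-free grammars (PCFGs). Heap Search has the least possible loss, but its memory grows with the search. SQRT Sampling has no memory: it draws programs independently with probabilities proportional to $\sqrt{\mathcal D(x)}$, and no other sampling distribution has smaller loss.

SQRT Sampling is implemented by renormalising the whole grammar. An autoregressive network offers no grammar to renormalise, only the distribution of the next token after a chosen prefix. Fijalkow et al. left open how to obtain the guarantee of SQRT Sampling for such models. There are many natural candidates, including a higher temperature, lookahead, Markov chain corrections and particle filters.

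We show that no candidate succeeds on all models if it treats the model as a black box, restarts for each guess and makes a subexponential number of queries per guess. We then determine how much of the gap is closed by memory and how much by additional queries.

**Our contributions:**

- A lower bound for all adaptive randomised black-box algorithms that keep $S$ bits between guesses and make at most $q$ queries per guess (Theorem 2).
- A memoryless algorithm, Stratified Sampling, and an extension that uses memory, Sweep Sampling (Theorems 3 and 4). For $q\ge18n^3$ they match the lower bound up to polynomial factors in the query budget and in the loss.
- The exact exponent of the worst-case trade-off between memory, queries and loss (Theorem 1).

## 2 Distribution-based search with a black box

Programs are words of $\{0,1\}^n$, seen as the leaves of a binary tree. We write $x_{\le i}$ for the prefix of $x$ of length $i$, and $u\preceq v$ when $u$ is a prefix of $v$. Logarithms are in base two.

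A *model* $\mathcal D$ specifies probabilities $p(0\mid v)$ and $p(1\mid v)$, summing to one, for every $v$ with $|v|<n$. A *query* at $v$ returns these two numbers. Let $\mathcal D(v)$ be the product of the probabilities along $v$, and put
$$w(v)=\sqrt{\mathcal D(v)},\qquad Z=\sum_{x\in\{0,1\}^n}w(x).$$
Since $1\le\sqrt p+\sqrt{1-p}\le\sqrt2$, for every $u$ and $|u|\le d\le n$ we have
$$w(u)\ \le\sum_{v\succeq u,\ |v|=d}w(v)\ \le\ 2^{(d-|u|)/2}\,w(u).\tag{1}$$
In particular $Z\ge1$, and the values of $w$ at any one depth sum to at most $Z$.

An *$(S,q)$-algorithm* has at most $2^S$ states and works in steps. In each step it starts from its current state, uses fresh random bits, makes at most $q$ adaptive queries, outputs one program and chooses its next state. Computation and working memory within a step are free. Only the state survives the step, so a step counter would have to be stored in it. The case $S=0$ is that of sampling algorithms.

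Let $T_x\ge1$ be the first step at which $x$ is output. The loss of an algorithm $A$ is
$$\mathcal L(A,\mathcal D)=\sum_{x:\,\mathcal D(x)>0}\mathcal D(x)\,\mathbb E[T_x].$$
SQRT Sampling has loss $Z^2$. We study
$$\rho(n,S,q)=\inf_{A}\ \sup_{\mathcal D}\ \frac{\mathcal L(A,\mathcal D)}{Z^2},$$
where $A$ ranges over $(S,q)$-algorithms. The optimal loss, that of enumeration by non-increasing probability, lies between $Z^2/(1+n\ln2)$ and $Z^2$ (Arıkan, 1996). Taking it as the benchmark would therefore change $\rho$ by a factor $O(n)$.

For integers $t\ge0$ and reals $m$ and $b\ge1$, define
$$\gamma_t=\frac{2^t-1}{2^{t+1}-1},\qquad R(m,b)=\sup_{t\ge0}\ \frac{2^{\gamma_tm}}{b^{\,t}}.$$
The sequence $\gamma_t=0,\frac13,\frac37,\frac7{15},\dots$ increases to $\frac12$. Hence for $j\ge0$,
$$1\le R(m,b)\le R(m+j,b)\le2^{j/2}R(m,b).\tag{2}$$

**Theorem 1.** *Let $0\le S\le n$ and $q\ge2n$, with $S/n\to\sigma$ and $(\log q)/n\to\beta<\infty$ as $n\to\infty$. Then*
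$$\frac{\log\rho(n,S,q)}{n}\ \longrightarrow\ E=\sup_{t\ge0}\big(\gamma_t(1-\sigma)-t\beta\big).$$

The differences
$$\gamma_t-\gamma_{t-1}=\frac{2^{t-1}}{(2^t-1)(2^{t+1}-1)}\tag{3}$$
are strictly decreasing, so for $\sigma<1$ every $t$ contributes a linear piece.

| $\beta/(1-\sigma)$ | $E$ |
|---|---|
| at least $1/3$ | $0$ |
| from $2/21$ to $1/3$ | $\frac13(1-\sigma)-\beta$ |
| from $4/105$ to $2/21$ | $\frac37(1-\sigma)-2\beta$ |
| from $8/465$ to $4/105$ | $\frac7{15}(1-\sigma)-3\beta$ |
| $\vdots$ | $\vdots$ |
| $0$ | $\frac12(1-\sigma)$ |

**An example.** Let $n=3a$ and choose a secret key $y\in\{0,1\}^a$. The model draws $a$ uniform bits. If they equal $y$, it draws $2a$ more uniform bits, and otherwise it writes zeros.

- Each of the two kinds of programs contributes at most $2^{a/2}$ to $Z$. Thus SQRT Sampling has loss at most $4\cdot2^a$.
- For a sampling algorithm with $q$ queries, there is a key $y$ such that the output starts with $y$ with probability at most $(q+1)2^{-a}$. It must spread this probability over $2^{2a}$ programs of probability $2^{-3a}$ each. Its loss is therefore at least $2^{2a}/(q+1)$.

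The ratio is at least $2^{n/3}/(4(q+1))$, which is the piece $t=1$. The other pieces arise because the subtree below $y$ has room for a second key, twice as long as the first, at a cost of only a constant factor in $Z$.

The next section proves the lower bound in Theorem 1. The two sections after it give the algorithms.

## 3 Lower bounds and the chained-key models

We divide a program into consecutive parts
$$x=u\,z_1z_2\cdots z_t\,z,\qquad |u|=s,\quad|z_j|=a_j,\quad|z|=h.$$
We call $u$ the *copy* of $x$ and $z_j$ its $j$-th *block*. Each copy $u$ has its own *keys* $y_{u,j}\in\{0,1\}^{a_j}$, for $1\le j\le t$.

The *chained-key model* $\mathcal D_y$ is defined as follows. If the prefix $v$ contains a complete block that differs from its key, then $p(0\mid v)=1$. Otherwise the next bit is uniform. A program is *deep* if all its blocks equal their keys. Every deep program has probability $2^{-n}$.

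We will take $a_j\approx2^{j-1}a$ and $h\approx2^ta$. With these lengths, the programs that first fail at block $1$, those that first fail at block $2$, and so on, contribute about equally to $Z$, and so do the deep programs. SQRT Sampling therefore outputs a deep program with probability $\Omega(1/t)$. A black-box algorithm has to find all $t$ keys of a copy within one step, and its budget gains it only a factor $O(q)$ per key.

Memory can store keys, which is the reason for having many copies. We show that for a suitable $y$, each state gives an appreciable advantage on at most $S$ copies. Taking $s\approx S+\log S$ leaves half of the copies on which no state helps.

**Theorem 2.** *For all $0\le S\le n$ and $q\ge1$,*
$$\rho(n,S,q)\ \ge\ \frac{R\big(n-S,\ 44(S+1)q\big)}{128\sqrt{S+1}}.$$
*The bound holds even if the state is chosen before each step by an adviser who knows the model and the whole past.*

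The proof is in Appendix A. Independent samples are sometimes improved by giving each sample its index and a common seed, as in arithmetic sampling (Vilnis et al., 2023). For $S=0$ this does not change the exponent, as the following bound shows.

**Proposition 1.** *Suppose that every step of an $(S,q)$-algorithm, $q\ge1$, is also given its step number and a shared random string independent of the model. Then some model has $\mathcal L(A,\mathcal D)\ge 2^{-S-3}R(n,44q)\,Z^2$.*

## 4 Memoryless methods and the Stratified Sampling algorithm

In this section programs have length $m\ge1$, since we will later apply the algorithm to suffixes. Fix a real $b\ge1$ and put $r=4mb$.

A prefix $v$ is *heavy* if $w(v)>2^{-m-1}$. Its *class* is then $c(v)=\lfloor\log(1/w(v))\rfloor\in\{0,\dots,m\}$. Prefixes of heavy words are heavy, and the values of $w$ within a class differ by a factor less than two.

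The algorithm descends the tree and keeps at most $r$ prefixes on average in each class. Separating the classes prevents likely prefixes from displacing unlikely ones that have large subtrees.

**Algorithm 1 (one pass).** Let $K_0$ contain only the root, with weight $\omega=1$. For $d=1,\dots,m$:

1. Query the elements of $K_{d-1}$. The *candidates* are their heavy children. For a candidate $v$, let $\omega^-(v)$ be the weight of its parent.
2. For each class $c$, let $\Omega_{d,c}$ be the sum of $\omega^-(v)$ over the candidates of class $c$.
3. Give each candidate the weight $\omega(v)=\omega^-(v)+\Omega_{d,c(v)}/r$. Put it in $K_d$ with probability $\omega^-(v)/\omega(v)$, independently of the others.

Define $\hat Z=\sum_{x\in K_m}\omega(x)w(x)$.

Let $G$ be the event that the pass makes at most $8m^3b$ queries. A *truncated pass* stops just before exceeding this budget.

Stratified Sampling outputs a uniform program with probability $1/2$, and otherwise runs a truncated pass. If $G$ holds and $K_m$ is nonempty, it outputs $x\in K_m$ with probability $\omega(x)w(x)/\hat Z$. In the remaining cases it outputs $0^m$.

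**Theorem 3.** *Stratified Sampling makes at most $8m^3b$ queries. For every model, it outputs each program $x$ with probability*
$$P(x)\ \ge\ \max\left(2^{-m-1},\ \frac{w(x)}{24\,R(m,b)\,Z}\right).$$
*Its loss is therefore at most $24\,R(m,b)\,Z^2$.*

The proof is in Appendix B. It expands the expectation of $\hat Z$ as a sum over chains of depths. The largest possible contribution of a chain of length $t$ is bounded by a small linear program, whose solution has the doubling lengths of Section 3.

## 5 Methods with memory and the Sweep Sampling algorithm

We use the memory to hold a prefix $u$ of length $s$. Write $\alpha_c(v)=\sqrt{p(c\mid v)}$, so that $\alpha_0(v)+\alpha_1(v)\ge1$.

**Algorithm 2 (the sweep).**

- **Descend**$(v)$. While $|v|<s$, append $0$ to $v$ with probability $\alpha_0(v)$, and otherwise append $1$. Return $v$.
- **Next**$(u)$. For $i=s,s-1,\dots,1$, let $v=u_{\le i-1}$. If $u_i=0$, return Descend$(v1)$ with probability $(\alpha_0(v)+\alpha_1(v)-1)/\alpha_0(v)$. If the loop ends without returning, begin a new *round* and return Descend(root).

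Starting from $u=1^s$, repeated calls to Next produce independent rounds. Each round lists a prefix $u$ with probability exactly $w(u)$ (Lemma 5).

The simplest use of the sweep completes each listed prefix once at *temperature two*, which means drawing bit $c$ with probability $\alpha_c/(\alpha_0+\alpha_1)$.

To benefit from more queries, we must spend more time below prefixes with large subtrees. Let $m=n-s$, and let $\mathcal D_u$ be the model on suffixes, given by $p_u(c\mid v)=p(c\mid uv)$.

**Algorithm 3 (Sweep Sampling).** The state is a pair $(u,j)$ with $j\in\{0,\dots,m+1\}$, initially $(1^s,0)$. One step is as follows.

1. With probability $2^{-j}$, *move*. That is, replace $u$ by Next$(u)$, run a truncated pass on $\mathcal D_u$, and set $Y=\hat Z\,\mathbf 1_G$. Then replace $j$ by the least element of $\{0,\dots,m+1\}$ with $2^j\ge Y$, or by $m+1$ if there is none.
2. Output $u$ followed by a fresh output of Stratified Sampling on $\mathcal D_u$.

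**Theorem 4.** *Let $0\le S\le n$.*

1. *If $q\ge2n$, then $\rho(n,S,q)\le2^{(n-S)/2}$.*
2. *If $q\ge18n^3$, then $\rho(n,S,q)\le3200\sqrt n\;R\big(n-S,\ q/(18n^3)\big)$.*

The proof is in Appendix C. We can now combine the bounds.

*Proof of Theorem 1.* For each fixed $t$, Theorem 2 shows that the lower limit is at least $\gamma_t(1-\sigma)-t\beta$. If $\beta=0$, Theorem 4(1) gives the matching upper bound $(1-\sigma)/2$. If $\beta>0$, Theorem 4(2) applies for large $n$. The terms of $R$ with $t>1/\beta$ are then smaller than $1$, and we pass to the limit in the finitely many other terms. ∎

For polynomial budgets the bounds give more than the exponent.

**Corollary 1.** *If $0\le S\le n$ and $2n\le q\le n^{O(1)}$, then*
$$2^{(n-S)/2-O(\log^2n)}\le\rho(n,S,q)\le2^{(n-S)/2}.$$
*For every fixed integer $C\ge4$, we have $\rho(n,0,n^C)=2^{n/2-\Theta(\log^2n)}$.*

*Proof.* We have $\log R(m,b)=m/2-\inf_t\big(m/(2^{t+2}-2)+t\log b\big)$. Taking $t=\lceil\log n\rceil$ in Theorem 2 gives the lower bounds. The first upper bound is Theorem 4(1).

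For the second, use Theorem 3 with $m=n$ and $b=n^{C-3}/8$. If $t\le\frac12\log n$, the first term in the infimum is at least $\sqrt n/4$. Otherwise the second term is $\Omega(\log^2n)$. ∎

Thus, with polynomially many queries per guess, matching SQRT Sampling up to a polynomial factor requires $n-O(\log^2n)$ bits of memory. This is nearly enough to store a whole program.

## 6 Discussion

### 6.1 Related work

The square-root distribution has a history in the theory of guessing (Arıkan, 1996; Hanawal and Sundaresan, 2010). Huleihel et al. (2017) study guessers with limited memory, Merhav and Cohen (2018) give universal randomised guessers, and Merhav (2019) studies finite-state guessers. These works do not count queries to a model. In program synthesis, Eco Search (Matricon et al., 2025) improves the delay of Heap Search for explicitly given grammars.

The closest lower bounds that we know concern sampling and counting on trees. Stockmeyer (1985) bounded the number of queries needed to estimate the size of a tree. Zhu and Lu (2026) hide a single prefix to show that reward-tilted sampling to constant total variation distance needs exponentially many queries. The example in Section 2 is of this kind. Golowich et al. (2026) show that particle filters without lookahead need $\Omega(\log n/\log\log n)$ particles, even when given a value function accurate to a constant factor.

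Those results concern a single sample or estimate. Theorem 1 gives the best achievable loss for every budget and every amount of memory, against algorithms with arbitrary lookahead. Sampling from powers $\mathcal D^\alpha$ with $\alpha>1$ has been studied for reasoning tasks (Karan and Du, 2025), and Talwar et al. (2026) document the failure of the usual samplers at realistic budgets.

Several of our tools are borrowed.

- Stratifying a random exploration of a tree is due to Chen (1992).
- Forcing one trajectory is the conditional particle filter of Andrieu et al. (2010). Expanding over the times at which other particles leave it follows Andrieu et al. (2018).
- The sweep is an instance of splitting (Kahn and Harris, 1951), and is related to the backtracking walks of Sinclair and Jerrum (1989) and Rohatgi et al. (2025).
- Storing an unbiased estimate in the state is the pseudo-marginal idea (Andrieu and Roberts, 2009).
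- Using many copies against advice is salting (Coretti et al., 2018), which we analyse through multiple instances as in Chung et al. (2020).

What we add is the doubling construction, the inequality showing that it is extremal (Lemma 3), and the resulting joint trade-off.

### 6.2 Contributions and Outlook

For a sampling algorithm with law $P$, the ratio $\mathcal L/Z^2$ equals $1+\chi^2(w/Z\,\|\,P)$. The case $S=0$ therefore also gives the exponent of the minimax $\chi^2$-divergence to the square-root distribution. Theorem 3 attains this exponent with a guarantee for each individual program.

The binary alphabet is a convenience. With tokens of $\kappa$ bits and programs of $n$ bits in total, a query for the full next-token distribution simulates one bit query and is simulated by fewer than $2^\kappa$ of them. The corresponding ratio lies between $\rho(n,S,2^\kappa q)$ and $\rho(n,S,q)$.

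The results are worst-case statements about black-box access, and say nothing about a particular trained network. The hard programs have small total probability and matter because the loss is an expectation. The budget $q$ applies to every step, and we make no claim about budgets that hold only on average. Two questions remain open: whether the polynomial factors in $q$ between Theorems 2 and 4 can be removed, and whether Proposition 1 is tight when $S$ is linear in $n$.

## A The chained-key models

### A.1 Choice of the lengths

Put
$$k=S+1,\qquad b=44kq,\qquad s=S+1+\lceil\log k\rceil,\qquad m=n-s.$$
Then $2k\le2^{s-S}\le4k$. By (2), Theorem 2 follows if we prove $\rho\ge R(m,b)/64$.

If $R(m,b)=1$, a model concentrated on one program suffices, since it has $Z=1$ and loss at least $1$. Otherwise $m>0$, and the supremum defining $R(m,b)$ is attained at some $t\ge1$. Put $a=m/(2^{t+1}-1)$. The term $t$ is at least the term $t-1$, so (3) gives
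$$b\le2^{(\gamma_t-\gamma_{t-1})m}\le2^a.$$

Define
$$\ell_j=\lfloor(2^j-1)a\rfloor\quad(0\le j\le t),\qquad a_j=\ell_j-\ell_{j-1},\qquad h=m-\ell_t.$$
We have $a_j\ge\lfloor a\rfloor$ and $h\ge2^ta$. Hence
$$2^{a_j}\ge22kq,\qquad h-a\ge\gamma_tm.\tag{4}$$

Among the programs of positive probability, at most $2^{s+a_j}$ first fail at block $j$, and each has probability $2^{-s-\ell_j}$. They contribute at most
$$2^{s/2+\ell_j/2-\ell_{j-1}}\le2^{(s+a)/2+1}$$
to $Z$. The deep programs contribute $2^{s+h-n/2}=2^{s/2+m/2-\ell_t}\le2^{(s+a)/2+1}$. For every $y$ we therefore have
$$Z^2\le4(t+1)^2\,2^{s+a}\le4^{t+1}\,2^{s+a}.\tag{5}$$

### A.2 Reaching many copies

Put $\varepsilon=(11q)^t\,2^{-\ell_t}$.

**Lemma 1.** *Choose all keys independently and uniformly. Run $k$ independent steps of the algorithm from the same fixed state. The probability that the outputs are deep programs in $k$ distinct copies is at most $\varepsilon^k$.*

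*Proof.* Fix the random bits of the $k$ steps. A *probe* specifies a copy $u$ and blocks $z_1,\dots,z_t$, and learns for every $j$ whether $z_j=y_{u,j}$. A query can be answered with one probe, by padding the queried prefix with zeros. We also probe each output. Adding arbitrary probes if necessary, we have exactly $M=k(q+1)$ probes, and $M\le2^{a_j-1}$ for all $j$ by (4).

Say that a probe *discovers at level $j$* if it is the first to match the key $y_{u,j}$ of its copy. Each answer bit constrains a single key. So, given the past, the keys are independent, and each undiscovered key at level $j$ is uniform on at least $2^{a_j}-M\ge2^{a_j-1}$ values. For any set $J$ of levels, the conditional probability that the next probe discovers at all levels in $J$ is thus at most $\prod_{j\in J}2^{1-a_j}$.

If the event in the statement occurs, then for each $j$ there is a set $I_j$ of $k$ probes that discover at level $j$. For fixed sets of indices $I_1,\dots,I_t$, multiplying the conditional probabilities bounds the probability of this by $2^{k(t-\ell_t)}$. A union bound gives
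$$\binom Mk^t2^{k(t-\ell_t)}\le\Big((2e(q+1))^t\,2^{-\ell_t}\Big)^k\le\varepsilon^k.\qquad∎$$

### A.3 Proof of Theorem 2

For a state $\xi$, let $\pi_\xi(u)$ be the probability that a step from $\xi$ on $\mathcal D_y$ outputs a deep program in copy $u$. Put
$$\Phi_\xi=\sum_{u_1,\dots,u_k\text{ distinct}}\pi_\xi(u_1)\cdots\pi_\xi(u_k).$$
Lemma 1 says that $\mathbb E_y\Phi_\xi\le\varepsilon^k$. We can therefore fix $y$ such that $\sum_\xi\Phi_\xi\le2^S\varepsilon^k\le(2\varepsilon)^k$.

Let $B_\xi$ consist of $k-1$ copies with the largest values of $\pi_\xi$, and let $\tau_\xi=\sum_{u\notin B_\xi}\pi_\xi(u)$. Removing any $k-1$ or fewer copies leaves a total of at least $\tau_\xi$. Summing over $u_k$, then $u_{k-1}$, and so on, gives $\Phi_\xi\ge\tau_\xi^k$. Hence $\tau_\xi\le2\varepsilon$ for every state.

The union of the sets $B_\xi$ contains at most $2^S(k-1)\le2^{s-1}$ copies. Let $H$ be the set of deep programs in the other copies, so that $|H|\ge2^{s+h-1}$.

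Whatever the state, a step outputs an element of $H$ with probability at most $2\varepsilon$. After $i$ steps, the expected number of elements of $H$ not yet output is therefore at least $|H|-2\varepsilon i$. Summing over $i$,
$$\sum_{x\in H}\mathbb E[T_x]\ \ge\ \sum_{i\ge0}\max(0,|H|-2\varepsilon i)\ \ge\ \frac{|H|^2}{4\varepsilon}.\tag{6}$$
This does not depend on how the states are chosen, so it also covers the adviser.

Each element of $H$ has probability $2^{-n}$, and $n=s+\ell_t+h$. Thus
$$\mathcal L(A,\mathcal D_y)\ge\frac{2^{-n}\,2^{2s+2h-2}}{4\varepsilon}=\frac{2^{s+h}}{16\,(11q)^t}.$$
By (4) and (5),
$$\frac{\mathcal L(A,\mathcal D_y)}{Z^2}\ge\frac{2^{\gamma_tm}}{64\,(44q)^t}\ge\frac{R(m,b)}{64}.\qquad∎$$

### A.4 Proof of Proposition 1

Use the same construction with $s=0$, $k=1$, $m=n$ and $b=44q$. The case $R(n,b)=1$ is again immediate.

Lemma 1 applies to each fixed step number, shared string and state. By a union bound over the states, each step outputs a deep program with probability at most $2^S\varepsilon$, now averaged over $y$ as well. There are $2^h$ deep programs, so the argument for (6) gives
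$$\mathbb E_y\,\mathcal L(A,\mathcal D_y)\ge\frac{2^{-n}\,2^{2h}}{2^{S+1}\varepsilon}=\frac{2^h}{2^{S+1}(11q)^t}.$$
Some $y$ attains at least this average. Dividing by (5) and using (4) proves the claim. ∎

## B Stratified Sampling

Throughout this appendix $R=R(m,b)$, and probabilities refer to the pass without truncation.

### B.1 Forcing a program

Fix a heavy program $x$. Write $\Pr_x$ and $\mathbb E_x$ for the pass in which the prefixes of $x$ are always kept. All weights, and the probabilities of keeping the other candidates, are computed as before.

Consider a run $(K_0,\dots,K_m)$ with $x\in K_m$. Its probability in the original pass is its probability in the forced pass multiplied by
$$\prod_{d=1}^m\frac{\omega(x_{\le d-1})}{\omega(x_{\le d})}=\frac1{\omega(x)}.$$
So for every nonnegative function $F$ of the run,
$$\mathbb E\big[\mathbf 1_{x\in K_m}\,\omega(x)\,F\big]=\mathbb E_x[F].\tag{7}$$
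Taking $F=1$ shows that $\mathbb E\hat Z\le Z$.

For $0\le i<d\le m$, let $N(i,d)$ be the number of heavy words of length $d$ that extend $x_{\le i}$ and have the class of $x_{\le d}$. Let $W(i)$ be the sum of $w$ over all programs that extend $x_{\le i}$.

**Lemma 2.** *We have $\Pr_x(G)\ge1/2$ and*
$$\mathbb E_x\hat Z\le\sum_{t=0}^m r^{-t}\sum_{0=d_0<d_1<\dots<d_t\le m}W(d_t)\prod_{j=1}^tN(d_{j-1},d_j).$$

*Proof.* A candidate $v$ that is not forced is kept with probability at most $r\,\omega^-(v)/\Omega_{d,c(v)}$. These bounds sum to $r$ in each nonempty class, so $\mathbb E_x|K_d|\le1+(m+1)r$. The expected number of queries $\sum_{d<m}|K_d|$ is thus at most
$$m+(m^2-1)r\le m^2r=4m^3b.$$
Markov's inequality gives the first claim.

For the second, set $\omega(v)=0$ when $v$ is not kept. Put $\delta_0=1$ and $\delta_d=\mathbb E_x[\omega(x_{\le d})-\omega(x_{\le d-1})]$.

Let $v$ be heavy. If $v$ is not a prefix of $x$, the conditional expectation of $\omega(v)$ given the previous depths is the weight of its parent. Going up to the longest common prefix of $v$ and $x$, we obtain for every heavy $v$
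$$\mathbb E_x\,\omega(v)=\sum_{i:\ x_{\le i}\preceq v}\delta_i.\tag{8}$$
Apply (8) to the parents of the heavy words of length $d$ and class $c(x_{\le d})$. This gives
$$\delta_d=\frac1r\,\mathbb E_x\,\Omega_{d,c(x_{\le d})}=\frac1r\sum_{i<d}\delta_i\,N(i,d).$$
Applying (8) to the heavy programs gives $\mathbb E_x\hat Z\le\sum_{i=0}^m\delta_iW(i)$. Unfolding the recurrence for $\delta_i$ proves the claim. ∎

### B.2 The contribution of a chain

**Lemma 3.** *For all $0=d_0<d_1<\dots<d_t\le m$,*
$$W(d_t)\prod_{j=1}^tN(d_{j-1},d_j)\le4^t\,2^{\gamma_tm}\,Z.$$

*Proof.* For $t=0$ both sides equal $Z$. Let $t\ge1$, and write $N_j=N(d_{j-1},d_j)$, $w_j=w(x_{\le d_j})$ and $W=W(d_t)$.

Each word counted by $N_j$ has $w>w_j/2$. There are at most $2^{d_j-d_{j-1}}$ such words. Their probabilities sum to at most $w_{j-1}^2$, and their values of $w$ sum to at most $Z$ by (1). Hence
$$N_j\le2^{d_j-d_{j-1}},\qquad \frac{N_j}4\le\frac{w_{j-1}^2}{w_j^2},\qquad \frac{N_j}4\le\frac Z{w_j}.\tag{9}$$
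Define
$$F_j=\sum_{i=j}^t\log\frac{N_i}4,\qquad F_{t+1}=0,\qquad U=\log\frac Z{w_t},\qquad V=\log\frac W{w_t}.$$
Note that $V\le U$.

The second inequality in (9) gives $w_j\ge w_t\,2^{F_{j+1}/2}$. The third then gives $F_j-F_{j+1}\le U-F_{j+1}/2$, that is, $F_j\le U+F_{j+1}/2$. Iterating,
$$F_1\le(2-2^{1-t})\,U.\tag{10}$$
The first inequality in (9) gives $F_1\le d_t$, and (1) gives $2V\le m-d_t$. Therefore
$$F_1\le m-2V.\tag{11}$$

Multiply (10) by $1-\gamma_t$ and (11) by $\gamma_t$, and add. Since $(1-\gamma_t)(2-2^{1-t})=2\gamma_t\le1$, we obtain
$$F_1\le\gamma_tm+2\gamma_t(U-V)\le\gamma_tm+U-V.$$
Finally, $W\prod_jN_j=4^t\,2^{F_1+V-U}Z$. ∎

**Lemma 4.** *For every heavy program $x$ and every $\theta\ge0$,*
$$\mathbb E_x\!\left[\frac{\mathbf 1_G}{\theta+\hat Z}\right]\ge\frac1{4(\theta+3RZ)}.$$

*Proof.* There are $\binom mt\le m^t/t!$ chains of length $t$. By Lemmas 2 and 3 and the choice $r=4mb$,
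$$\mathbb E_x\hat Z\le Z\sum_{t\ge0}\frac1{t!}\,\frac{2^{\gamma_tm}}{b^t}\le3RZ.$$
By the Cauchy–Schwarz inequality,
$$\frac14\le{\Pr}_x(G)^2\le\mathbb E_x\!\left[\frac{\mathbf 1_G}{\theta+\hat Z}\right]\mathbb E_x[\theta+\hat Z].\qquad∎$$

### B.3 Proof of Theorem 3

The uniform branch gives $P(x)\ge2^{-m-1}$ for every $x$. If $x$ is not heavy, this is at least $w(x)$, which suffices because $RZ\ge1$.

If $x$ is heavy, (7) and Lemma 4 with $\theta=0$ give
$$P(x)\ge\frac{w(x)}2\,\mathbb E_x\!\left[\frac{\mathbf 1_G}{\hat Z}\right]\ge\frac{w(x)}{24RZ}.$$
The loss is therefore $\sum_x\mathcal D(x)/P(x)\le24RZ^2$. ∎

## C Sweep Sampling

### C.1 Rounds

**Lemma 5.** *A call to Next makes at most $2s$ queries. Starting from $1^s$, the rounds are independent and identically distributed. A round lists each $u\in\{0,1\}^s$ at most once, and lists it with probability $w(u)$.*

*Proof.* The loop makes at most $s$ queries, and so does Descend. The first call begins a round, because $1^s$ contains no zero.

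Grow a random subtree from the root to depth $s$, with independent choices at each node $v$. Keep the child $v0$ with probability $\alpha_0$. If $v0$ is not kept, keep $v1$. If it is kept, also keep $v1$ with probability $(\alpha_0+\alpha_1-1)/\alpha_0$. The child $v1$ is then kept with total probability $\alpha_1$, so $u$ belongs to the subtree with probability $w(u)$.

A round is a depth-first traversal of this subtree, with each choice made when it is first needed. Descend makes the first choice at $v$. Next makes the second choice once, when the traversal leaves the subtree of $v0$. Each round starts at the root with fresh random bits. ∎

Suppose that the outputs of an algorithm fall into independent, identically distributed rounds. Let $\mu$ be the mean number of outputs in a round, and let $\eta_x>0$ be the probability that a round contains $x$. The number of rounds up to and including the first one that contains $x$ is a stopping time of mean $1/\eta_x$. Wald's identity gives
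$$\mathbb E[T_x]\le\mu/\eta_x.\tag{12}$$

### C.2 Visits

A *visit* consists of the outputs of Algorithm 3 from one move up to, but excluding, the next. In the following lemma, $w$ and $Z$ refer to the model $\mathcal D_u$ being visited, and $R=R(m,b)$.

**Lemma 6.** *A visit has at most $3Z$ outputs on average. It outputs a given suffix $x$ with probability at least $w(x)/(432R)$.*

*Proof.* Given $j$, the number of outputs is geometric on $\{1,2,\dots\}$ with mean $\Lambda=2^j\le1+2Y$. Since $\mathbb EY\le\mathbb E\hat Z\le Z$ and $Z\ge1$, the first claim follows.

Assume $w(x)>0$ and put $\theta=1/P(x)$. Theorem 3 gives $\theta\le2^{m+1}$ and $\theta\le24RZ/w(x)$. Given $j$, the visit outputs $x$ with probability
$$\frac{P(x)}{1-(1-P(x))(1-1/\Lambda)}\ \ge\ \frac{\Lambda}{\Lambda+\theta}\ \ge\ \frac12\cdot\frac Y{Y+\theta}.$$
The last inequality holds because either $\Lambda\ge Y$ or $\Lambda=2^{m+1}\ge\theta$.

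The programs that are not heavy contribute at most $1/2\le Z/2$ to $Z$. Expanding the numerator $Y=\mathbf 1_G\sum_{z\in K_m}\omega(z)w(z)$ and using (7) and Lemma 4,
$$\mathbb E\!\left[\frac Y{Y+\theta}\right]=\sum_{z\text{ heavy}}w(z)\,\mathbb E_z\!\left[\frac{\mathbf 1_G}{\hat Z+\theta}\right]\ge\frac Z{8(\theta+3RZ)}\ge\frac{w(x)}{216R}.\qquad∎$$

### C.3 Proof of Theorem 4

For the first claim, take $s=S$ and store only $u$. Each step calls Next and completes the result at temperature two, using at most $2S+(n-S)\le2n$ queries.

By Lemma 5 and (1), $\mu=\sum_{|u|=s}w(u)\le Z$. Each bit $c$ of the completion is drawn with probability at least $\alpha_c/\sqrt2$, so $\eta_x\ge2^{-(n-S)/2}w(x)$. By (12), the loss is at most $2^{(n-S)/2}Z^2$.

For the second claim, put $b=q/(18n^3)$ and $g=\lceil\log(n+2)\rceil$.

If $S<g$, use Stratified Sampling with $m=n$. It respects the query budget and has loss at most $24R(m,b)Z^2$.

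If $S\ge g$, use Algorithm 3 with $s=S-g$ and $m=n-s\ge1$. It has at most $2^s(n+2)\le2^S$ states, and a step makes at most $2s+16m^3b\le q$ queries. Write $Z_u$ for the normalising constant of $\mathcal D_u$, so that $\sum_uw(u)Z_u=Z$. The visits use randomness independent of the sweep. Lemmas 5 and 6 therefore give
$$\mu\le\sum_u3\,w(u)Z_u=3Z,\qquad\eta_x\ge\frac{w(x)}{432\,R(m,b)}.$$
By (12), the loss is at most $1296\,R(m,b)\,Z^2$.

In both cases $m\le n-S+g$, and $2^g\le6n$. By (2), $R(m,b)\le\sqrt{6n}\,R(n-S,b)$. Since $1296\sqrt6<3200$, the theorem follows. ∎
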